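# MATROIDS WITH RANDOM PARITY CONDITIONS: EXACT SOLUTION IN POLYNOMIAL TIME WHEN A SMALL FRACTION OF THE ELEMENTS IS UNPAIRED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M$ be an arbitrary matroid on $2n$ elements, accessible only through an independence test. A parity condition requires that two given elements be taken together or not at all. Lawler sought an efficient algorithm, and a min-max theorem, for the largest independent set obeying a family of disjoint parity conditions. In the worst case the problem is now known to require exponentially many tests.

We fix the matroid and choose the conditions uniformly at random. If a fraction $\varepsilon\ge 2\ln\ln n/\ln n$ of the elements is left unpaired, a randomized polynomial-time algorithm finds a maximum solution and certifies its optimality, with probability tending to one uniformly over all matroids. If every element is paired, we find a solution whose expected shortfall from Lawler's covering bound is at most $\frac12\log_2 n+2$ elements. For that bound, logarithmic error cannot be avoided.

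## 1. PROBLEM DEFINITION

Let $M$ be a matroid with rank function $r$ on a set $E$ of $2n$ elements. A *system* $\pi$ of parity conditions is a family of disjoint pairs $\{e,\bar e\}\subseteq E$. We call $\bar e$ the *mate* of $e$. An element in no pair is *free*, and is its own mate. The system is *complete* if no element is free.

Write $\bar X$ for the set of mates of the elements of $X$. A *parity set* is a set with $\bar X=X$, and a *solution* is an independent parity set. The problem is to find a solution with the maximum number $\nu(\pi)$ of elements.

Lawler [1] introduced the problem for complete systems, as a common generalization of matching and matroid intersection. His memorandum asserts a polynomial algorithm using only independence tests, and a min-max theorem. Neither holds for all instances. Lovász [5] and Jensen and Korte [6] showed that $m$ conditions can force $2^{\Omega(m)}$ tests. Padding their examples with loops shows that free elements do not help in the worst case.

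Later work has mainly restricted the matroid or settled for approximation. Matroids with a given linear representation admit polynomial algorithms [5], [7]–[9]. For general matroids, the best guarantee known to us is the approximation scheme of Lee, Sviridenko and Vondrák [10], whose error in polynomial time is a constant fraction of the optimum. For ordinary matching, random instances have been studied at least since Karp and Sipser [11].

Here the matroid is unrestricted. It is fixed first, and $\pi$ is then drawn uniformly from the systems with a prescribed number of pairs. An independence test counts as one computational step.

**Theorem 1.1**

Let $1\le t\le n$, $\varepsilon=t/n$, and let $1\le L\le n$ be an integer. Let $\pi$ be a uniformly random system of $n-t$ pairs. A randomized algorithm with running time $2^Ln^{O(1)}$ returns a solution, and with probability at least
$$1-13\,\varepsilon^{-1/2}e^{-\varepsilon L/4}$$
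declares it to be maximum. The declaration is never wrong.

With $L=\lceil\log_2n\rceil$ the time is a fixed polynomial, and the failure probability tends to zero whenever $\varepsilon\ge2\ln\ln n/\ln n$.

For complete systems our result is approximate. Section 2 defines an upper bound $\rho(\pi)\ge\nu(\pi)$, computable by matroid intersection. The *gap* of a solution $I$ is $\rho(\pi)-|I|$.

**Theorem 1.2**

Let $\pi$ be a uniformly random system of $n-t$ pairs, $0\le t\le n$. A randomized polynomial-time algorithm returns a solution whose gap $g$ satisfies $\mathbb E\,2^g\le4\sqrt n$. If $t\ge1$, then also $\mathbb E\,2^g\le7\sqrt{n/t}$.

In particular $\mathbb E\,g\le\frac12\log_2n+2$. The corresponding duality theorems are in Section 7.

The proof has two parts. First, a randomly chosen optimal fractional solution has few odd cycles, whatever the matroid. Second, as conditions are dropped in random order, an instance with small gap soon acquires a short proof of optimality. From then on it can be solved exactly, whichever further conditions are dropped.

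Several ingredients are borrowed. The reductions of Section 2 are matroid versions of the Nemhauser–Trotter and crown reductions [15], [16]. The exchange in Lemma 3.1 is the first step in the proof of Theorem 3.1 of [1]. Half-integrality is classical for fractional matchings, and Vande Vate [12] established it for a stronger matroid relaxation than ours. Rounding a relaxation that has few cycles goes back to Karp [13], and conditioning on the optimal basis of a program with exponential costs appears in [14].

## 2. PROBLEM REDUCTIONS

We use the following facts about two matroids on one ground set [2]–[4], [17].

(2.1) A maximum common independent set $S$, and a set $X$ with $|S|=r_1(X)+r_2(E-X)$, can be found in polynomial time.

(2.2) Given a common independent set $S$, one can find in polynomial time a maximum one that spans $S$ in both matroids. (Augmentation along a shortest path only enlarges the two spans.)

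(2.3) The intersection of the two independence polytopes has integral vertices, and a common independent set of maximum weight can be found in polynomial time.

A *barrier* for $\pi$ is a set $B$ with $B\cap\bar B=\emptyset$. Put $A=E-\bar B$. The *value* of $B$ is $r(B)+r(A)$, and $\rho(\pi)$ is the least value of a barrier. The *core* of $B$ is the matroid $(M|A)/B$, on the set $E-B-\bar B$. The *deficiency* of an independent set $K$ of the core is $r(A)-r(B)-|K|$. We call $B$ a *crown* if it has a base $B_0$ such that $\bar B_0$ is independent in $M/A$.

**Lemma 2.1**

The number $\rho(\pi)$ is the largest size of a set $J$ such that $J$ and $\bar J$ are independent. In particular $\nu(\pi)\le\rho(\pi)$. A minimum barrier can be found in polynomial time, and every minimum barrier is a crown.

*Proof:*

For any such $J$ and any barrier $B$,
$$|J|=|J\cap A|+|\bar J\cap B|\le r(A)+r(B).\tag{2.4}$$
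The sets $J$ are the common independent sets of $M$ and its image $\bar M$ under $e\mapsto\bar e$. By (2.1) we find a largest $J$ and a set $X$ with $|J|=r(X)+r(Y)$, where $Y=\overline{E-X}$. The set $B=X\cap Y=\{e\in X:\bar e\notin X\}$ is a barrier, and $X\cup Y=E-\bar B$. By submodularity its value is at most $|J|$.

For a minimum barrier, equality thus holds in (2.4). Hence $B_0=\bar J\cap B$ is a base of $B$ and $J\cap A$ is a base of $A$. So $\bar B_0=J-A$ is independent in $M/A$. ∎

**Lemma 2.2**

Given a barrier $B$ and a solution $I$, one can find in polynomial time a solution $K$ of the core with $|K|\ge|I|-2r(B)$. If $B$ is minimum, the deficiency of $K$ is at most the gap of $I$.

*Proof:*

Let $I'=I-B-\bar B$ and $d=r(B)-|I\cap B|$. Since $r(B\cup I')\ge|I\cap B|+|I'|$, deleting at most $d$ elements makes $I'$ independent in the core. Delete their mates also. The remaining set $K$ has at least $|I|-2|I\cap B|-2d=|I|-2r(B)$ elements. If $B$ is minimum, the core has rank $\rho(\pi)-2r(B)$. ∎

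Conversely, a solution of the core can be extended without loss, even after conditions have been dropped.

**Lemma 2.3**

Let $B$ be a crown for $\pi$, let $\pi'\subseteq\pi$, and let $K$ be an independent set of the core that is a parity set for $\pi'$. One can find in polynomial time a solution for $\pi'$ whose gap, with respect to $\pi'$, is at most the deficiency of $K$.

*Proof:*

Bars refer to $\pi$. Let $D\subseteq B$ consist of the elements whose pairs are not in $\pi'$. Define matroids on $B$ by $M_1=M|B$ and $r_2(X)=r(A\cup\bar X)-r(A)$.

Apply (2.1) to $M_1|(B-D)$ and $M_2/D$. We obtain a common independent set $S$ and a set $B'\subseteq B-D$ with
$$|S|=r(B')+r_2(B-B')-r_2(D).$$
The set $B'$ is a barrier for $\pi'$. Its value is
$$r(B')+r(A)+r_2(B-B')=r(A)+|S|+r_2(D).\tag{2.5}$$

By (2.2), find a maximum common independent set $S^*$ of $M_1$ and $M_2$ that spans $S$ in $M_2$. Because $B$ is a crown, $S^*$ is a base of $M_1$. Extend $S^*$ to an $M_2$-base $T$ of $S^*\cup D$. Then $|T|\ge r_2(S\cup D)=|S|+r_2(D)$.

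Put $I=S^*\cup K\cup\bar T$. Its three parts are independent in $M|B$, $(M|A)/B$ and $M/A$ respectively, so $I$ is independent. It is a parity set for $\pi'$ because $T-S^*\subseteq D$. Finally $|I|\ge r(B)+|K|+|S|+r_2(D)$, and subtraction from (2.5) gives the result. ∎

Combining the three lemmas, we see that dropping conditions need never increase the gap.

**Corollary 2.4**

From a solution for $\pi$ with gap $g$, and any $\pi'\subseteq\pi$, one can find in polynomial time a solution for $\pi'$ with gap at most $g$.

## 3. AUGMENTING SEQUENCES

Lawler required the sets along an alternating sequence to have a common span. We drop that requirement, and control the number of free elements instead.

**Lemma 3.1**

Let $I$ and $J$ be solutions for a system $\sigma$, with $|J|>|I|$. One can find in polynomial time a solution $I'$ for $\sigma$ such that $|I'|>|I|$ and the symmetric difference $I\oplus I'$ contains at most one free element.

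*Proof:*

Choose $e\in J-I$ with $I+e$ independent. If $e$ is free, return $I+e$. Otherwise $\bar e\in J-I$, and we return $I+e+\bar e$ if it is independent.

If it is dependent, its unique circuit contains some $f\in I-J$. If $f$ is free, return $I+e+\bar e-f$. Otherwise $I+e+\bar e-f-\bar f$ is a solution with the same size and the same free elements as $I$, and it is closer to $J$. Replace $I$ by it and repeat. ∎

The next theorem concerns an instance in which a few of the conditions in the core suffice to prove optimality. It shows that every relaxation of such an instance is tractable.

**Theorem 3.2**

Let $B$ be a minimum barrier for a system $\pi^*$, and let $K$ be a solution of its core. Let $R\subseteq\pi^*$ be a set of pairs in the core, and suppose that $K$ is a maximum solution of the core even when only the conditions $R$ are imposed. Then for every $\pi\subseteq\pi^*$ a maximum solution for $\pi$ can be found in time $2^{|R|}n^{O(1)}$.

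*Proof:*

Let $U$ be the set of pairs of $\pi^*$ that lie in the core but not in $R$. Let $\beta$ be the set of pairs of $\pi^*$ that meet $B$. Thus $\pi^*-U=\beta\cup R$.

(a) *We can find a solution for $\pi^*$ that is maximum for $\pi^*-U$.* Lemma 2.3 gives a solution for $\pi^*$ of size at least $2r(B)+|K|$. By Lemma 2.2, applied to the system $\pi^*-U$, no solution for that system is larger.

(b) *We can find a maximum solution for any $\sigma\subseteq\beta\cup R$.* Enumerate the independent unions $F$ of pairs of $\sigma\cap R$. Form $M_F$ by contracting $F$ and deleting the other elements of these pairs. It suffices to solve each $M_F$ under the conditions $\sigma-R\subseteq\beta$.

In $M_F$ the set $B$ is a crown for $\beta$. Indeed, the base $B_0$ that makes $B$ a crown in $M$ contains an $M_F$-base of $B$. Its mates are independent after all of $A$ is contracted, and hence after any part of $A$ is contracted. No condition of $\beta$ lies in the core. We may therefore apply Lemma 2.3 to a base of the core, and we obtain a solution with gap zero.

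(c) *The conditions $U$ remain redundant.* Drop the pairs of $\pi^*-\pi$ one at a time. We maintain a solution $I$ for the current system $\tau$ that is maximum for $\tau-U$. Part (a) starts the process.

Let $p$ be the next pair dropped. If $p\in U$, keep $I$. Otherwise use (b) to find a maximum solution $J$ for $\sigma=\tau-U-p$. Deleting at most one element of $J$ restores the condition $p$, so $|J|\le|I|+1$. If $|J|=|I|$, keep $I$.

If $|J|=|I|+1$, Lemma 3.1 gives a maximum solution $I'$ for $\sigma$ that differs from $I$ in at most one element free for $\sigma$. This element must belong to $p$, since otherwise $I'$ would be a solution for $\tau-U$ larger than $I$. Hence $I'$ agrees with $I$ on all pairs of $U$, and is a solution for $\tau-p$.

At the end $I$ is a solution for $\pi$ that is maximum for $\pi-U$, and therefore for $\pi$. ∎

## 4. ODD CYCLES

In this section $\pi$ is complete. Let
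$$P=\{x\in\mathbb R^E_{\ge0}:x(S)\le r(S)\text{ for all }S\},\qquad Q_\pi=\{x\in P:x_e=x_{\bar e}\text{ for all }e\}.$$
For $x\in Q_\pi$ and a barrier $B$ we have $x(E)=x(A)+x(B)$. By Lemma 2.1, the maximum of $x(E)$ on $Q_\pi$ is therefore $\rho(\pi)$. It is attained at $\frac12(1_J+1_{\bar J})$ for a largest $J$.

For $x\in P$ let $V(x)$ be the space of vectors $d$ such that $x\pm\delta d\in P$ for small $\delta>0$. We say that $x$ is *twinned* if

(4.1) every coordinate of $x$ is $0$, $\frac12$ or $1$, and

(4.2) the set $H=\{e:x_e=\frac12\}$ has a partition into two-element sets $\{e,f\}$, called *twins*, such that the vectors $1_e-1_f$ span $V(x)$.

The twins are determined by $M$ and $x$, without reference to $\pi$. If $x\in Q_\pi$ is twinned, take the twins as nodes and the pairs of $\pi$ inside $H$ as arcs. The resulting multigraph is 2-regular, and its components are the *cycles* of $x$. A loop is a cycle of length one.

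**Lemma 4.1**

A point $x\in Q_\pi$ is a vertex of $Q_\pi$ if and only if it is twinned and all its cycles are odd. For a vertex $x$:

(i) the elements with $x_e=1$, together with at most one element from each twin, form an independent set;

(ii) the twins can be found in polynomial time from independent sets $J,\bar J$ with $x=\frac12(1_J+1_{\bar J})$.

*Proof:*

The point $x$ is a vertex exactly when $V(x)$ contains no nonzero $d$ with $d_e=d_{\bar e}$ for all $e$. If $x$ is twinned, such a vector alternates in sign along the arcs of each cycle. So it exists exactly when some cycle is even.

Now let $x$ be any vertex, and let $H$ be its set of fractional coordinates, with $|H|=2h$. Call $S$ *tight* if $x(S)=r(S)$. Tight sets are closed under union and intersection. By the standard uncrossing argument, the incidence vectors of a maximal chain $\emptyset=S_0\subset\dots\subset S_k$ of tight sets span those of all tight sets. If $x_e=1$, then $\{e\}$ is tight and $e\in S_k$. With $H_i=H\cap(S_i-S_{i-1})$ it follows that
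$$V(x)=\{d:d\text{ is supported on }H,\ d(H_i)=0\text{ for all }i\}.$$

The vectors on $H$ that are constant on pairs form a space of dimension $h$. Hence at least $h$ of the $H_i$ are nonempty. Each $x(H_i)$ is an integer, so a nonempty $H_i$ has at least two elements. The nonempty $H_i$ therefore partition $H$ into two-element sets, each with $x(H_i)=1$. The cycles they form with $\pi$ are odd, by the argument of the first paragraph. Around an odd cycle the equations $x(H_i)=1$ force all coordinates to equal $\frac12$. Thus $x$ is twinned.

For a set $Z$ as in (i), put $Z_i=Z\cap(S_i-S_{i-1})$. Then
$$r(S_{i-1}\cup Z_i)\ge x(S_{i-1})+x(Z_i)\ge r(S_{i-1})+|Z_i|-\tfrac12 .$$
So each $Z_i$ is independent in $M/S_{i-1}$, and $Z$ is independent.

In (ii), both $J$ and $\bar J$ contain a base of every $S_i$. Each twin therefore has one element in $J$ and one in $\bar J$. Join $e\in J-\bar J$ to $f\in\bar J-J$ when $J-e+f$ is independent. By (i), the twins form a perfect matching of this bipartite graph. There is no edge from $e\in H_j$ to $f\in H_i$ when $j>i$, since $J\cap S_i$ spans $f$. The perfect matching is consequently unique, and any matching algorithm finds it. ∎

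**Lemma 4.2**

Let $x$ be a vertex of $Q_\pi$ with $x(E)=\rho(\pi)$, given with its twins, and let $\pi'\subseteq\pi$. Call a cycle *intact* if all its pairs belong to $\pi'$. One can find in polynomial time a solution for $\pi'$ whose gap is at most the number of intact cycles.

*Proof:*

Let $B$ be a minimum barrier for $\pi$. Both $B$ and $E-\bar B$ are tight, so neither separates the elements of a twin. A cycle meeting $B\cup\bar B$ would alternate between twins inside $B$ and twins inside $\bar B$, and would be even. Hence $H$ lies in the core.

Obtain $\pi''$ from $\pi$ by dropping those pairs of $\pi-\pi'$ that lie in $H$. Then $B$ is a barrier for $\pi''$, so $\rho(\pi'')\le x(E)$.

Take the elements with $x_e=1$. From an intact cycle of length $\ell$, take $(\ell-1)/2$ node-disjoint arcs, giving $\ell-1$ elements. On any other cycle choose an element $e$ of a dropped pair. Take $e$, together with $(\ell-1)/2$ node-disjoint arcs avoiding its twin, giving $\ell$ elements.

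By Lemma 4.1(i) this is a solution for $\pi''$. Its size is $x(E)$ minus the number of intact cycles. Now apply Corollary 2.4. ∎

## 5. DISTRIBUTION OF ODD CYCLES

Let $\pi$ be a uniformly random complete system. Give each pair $p$ the weight $w_p=16n+\xi_p$, where the $\xi_p$ are independent exponential variables of mean one. Write $x_p$ for the common coordinate on $p$. With probability one, $\sum_pw_px_p$ has a unique maximizer $x^*$ on $Q_\pi$, and it is a vertex.

**Theorem 5.1**

The pairs on the cycles of $x^*$ can be divided into *marked* and *unmarked* pairs so that the following holds. Every cycle has a marked pair. Conditioned on the total number $k$ of marked pairs, the numbers of marked pairs on the cycles are distributed as the cycle lengths of a permutation of $k$ letters, chosen uniformly among those with only odd cycles.

*Proof:*

Fix a twinned point $x$, with set $H$ and with $h$ twins. Write $[e]$ for the twin containing $e$. Fix also a pairing $\pi^\circ$ of $E-H$ on whose pairs $x$ is constant, and weights $w^\circ$ on those pairs.

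Let $Y$ be the set of vectors $u$, indexed by the twins, for which some $y\in\mathbb R^E$ satisfies

(5.1) $x$ maximizes $y\cdot z$ over $z\in P$,

(5.2) $y_e+y_f=w^\circ_{\{e,f\}}$ for $\{e,f\}\in\pi^\circ$,

(5.3) $y_e=u_{[e]}$ for $e\in H$.

This is a polyhedron. It may be complicated, but it does not depend on how $H$ is paired.

Let $\sigma$ be a pairing of $H$, and $\pi=\pi^\circ\cup\sigma$. If $\sigma$ forms an even cycle, then $x$ is not a vertex and cannot be $x^*$. Suppose that $\sigma$ forms $c(\sigma)$ cycles, all odd. Define the linear map
$$(\Lambda_\sigma u)_{\{e,f\}}=u_{[e]}+u_{[f]},\qquad\{e,f\}\in\sigma .$$
Each odd cycle contributes a block of determinant $\pm2$, so $|\det\Lambda_\sigma|=2^{c(\sigma)}$.

By linear programming duality, $x$ is optimal on $Q_\pi$ exactly when some $y$ satisfies (5.1) and $y_e+y_{\bar e}=w_{\{e,\bar e\}}$ for every pair. A vector satisfying (5.1) is orthogonal to $V(x)$, and so is constant on twins. Therefore $x$ is optimal exactly when $u=\Lambda_\sigma^{-1}(w|_\sigma)$ belongs to $Y$.

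Change variables from $w|_\sigma$ to $u$. The weights of the pairs of $\sigma$ sum to $2\sum_vu_v$, where $v$ ranges over the twins. Hence the joint density of $(x^*,\pi^\circ,w^\circ,u,\sigma)$ is
$$\frac{\varphi(w^\circ)}{(2n-1)!!}\;1_Y(u)\;e^{16nh-2\sum_vu_v}\;\cdot\;2^{c(\sigma)}\prod_{\{e,f\}\in\sigma}1\big[u_{[e]}+u_{[f]}\ge16n\big],\tag{5.4}$$
where $\varphi$ is the density of $w^\circ$. Only the factors after the dot depend on $\sigma$. Condition on $x^*,\pi^\circ,w^\circ$ and $u$.

Call a twin $v$ *high* if $u_v\ge8n$, and *low* otherwise. By (5.4) no arc has two low ends. Mark the arcs with two high ends. An odd cycle cannot alternate between high and low, so it contains a marked arc.

Condition further on the set of unmarked pairs. Each joins a high twin to a low one, and each low twin has both its elements in such pairs. They therefore divide the twins into paths with high ends, and each path has an even number of arcs, possibly zero. Each path has two elements still to be paired, so there are $k$ paths.

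Every pairing of these $2k$ elements satisfies the inequalities in (5.4), and all its pairs are marked. A cycle through $j$ paths has $j$ marked pairs, and is odd exactly when $j$ is odd.

There are $2^{j-1}(j-1)!$ ways to join $j$ given paths into one cycle, and (5.4) gives that cycle a factor $2$. A partition of the paths into blocks of odd sizes $j_1,j_2,\dots$ thus has weight $2^k\prod_i(j_i-1)!$. This is proportional to the number of permutations having those blocks as cycles. ∎

**Corollary 5.2**

Let $\Pi(q)=\prod_C(1+q^{|C|})$, where $C$ ranges over the cycles of $x^*$ and $|C|$ is the length. Then $\mathbb E\,\Pi(1)\le2\sqrt{2n+1}$. For $0\le q<1$ we have $\mathbb E\,\Pi(q)\le\sqrt{40/(1-q)}$.

*Proof:*

Permutations with only odd cycles have the exponential generating function
$$a(z)=\exp\sum_{j\text{ odd}}\frac{z^j}{j}=\sqrt{\frac{1+z}{1-z}}=\sum_ka_kz^k,\qquad a_{2i}=a_{2i+1}=\binom{2i}{i}4^{-i}.$$
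The usual estimates $(4i+1)^{-1/2}\le a_{2i}\le(2i+1)^{-1/2}$ give $(2k+1)^{-1/2}\le a_k\le k^{-1/2}$.

A cycle is at least as long as its number of marked pairs. By Theorem 5.1,
$$\mathbb E[\Pi(q)\mid k]\le\frac{[z^k]\,a(z)a(qz)}{a_k}=\sum_{j=0}^k\frac{a_ja_{k-j}}{a_k}q^j .$$
For $q=1$ the numerator is at most $2$, and $k\le n$. This proves the first bound.

For $q<1$, a term with $j>k/2$ is at most the term with index $k-j$. For $j\le k/2$ we have $a_{k-j}/a_k\le\sqrt5$. The sum is therefore at most $2\sqrt5\,a(q)\le\sqrt{40/(1-q)}$. ∎

*Proof of Theorem 1.2:*

Pair the $2t$ free elements of the input at random. We obtain a uniformly random complete system $\hat\pi$, from which the input arises by dropping a uniformly random set of $t$ pairs. Draw the weights independently.

We first show how to compute $x^*$. Give each element half the weight of its pair, and find a maximum-weight common independent set $J$ of $M$ and $\bar M$. By (2.3), no point of $Q_{\hat\pi}$ has larger weight. The point $\frac12(1_J+1_{\bar J})$ lies in $Q_{\hat\pi}$ and has the same weight as $J$, so it is $x^*$. Lemma 4.1(ii) supplies its twins.

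There are two exceptional events. The first is $\sum_p\xi_p\ge8n$. Markov's inequality for $\exp(\frac12\sum_p\xi_p)$ bounds its probability by $(2e^{-4})^n\le16^{-n}$. Outside this event $x^*(E)=\rho(\hat\pi)$. Indeed, $x(E)$ is an integer at each vertex, and the objective is $8n\,x(E)+\sum_p\xi_px_p$.

The second concerns precision. We use weights accurate to within $\eta=16^{-n}/(12n^2)$. Outside the first event these are determined by $O(n)$ random bits per pair. They have the same unique maximizer unless the two best vertices differ in value by at most $n\eta$.

Two such vertices differ in some $x_p$. Fix all weights but $w_p$. The best values attained with $x_p=0,\frac12,1$, where attained, are affine functions of $w_p$ whose slopes differ by at least $\frac12$. Any two of them are within $n\eta$ on an interval of length at most $4n\eta$. The density of $w_p$ is at most one, so the second event has probability at most $12n^2\eta=16^{-n}$.

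Now apply Lemma 4.2. If any step fails to produce a solution, return the empty set. Since always $g\le2n$, the exceptional events contribute at most $2\cdot16^{-n}4^n\le\frac12$ to $\mathbb E\,2^g$.

Outside these events, $2^g$ is at most the number of sets of intact cycles. Any $\ell$ given pairs are all retained with probability at most $(1-t/n)^\ell$. Hence
$$\mathbb E\,2^g\le\mathbb E\,\Pi(1-t/n)+\tfrac12 ,$$
and Corollary 5.2 gives both bounds. ∎

## 6. PARITY ALGORITHM

The algorithm receives a system $\pi_0$, a solution $I_0$ for it, and a subsystem $\pi\subseteq\pi_0$ to be solved. It gives a pair a *label* when it finds that dropping that pair would permit an improvement. The label is the improved set.

**Step 0** (Start)

List the pairs of $\pi_0-\pi$ in random order as $p_1,\dots,p_d$. Write $\pi_s=\pi_0-\{p_1,\dots,p_s\}$. Set $s=0$.

**Step 1** (Reduction)

If $s=d$, return $I_s$ with no declaration. Otherwise find a minimum barrier $B$ for $\pi_s$. Use Lemma 2.2 to obtain from $I_s$ a solution $K$ of the core.

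**Step 2** (Labelling)

2.0 Set $R=\emptyset$ and erase all labels.

2.1 Search exhaustively for an independent set $K'$ of the core that is larger than $K$, satisfies the conditions $R$, and differs from $K$ in at most one element outside the pairs of $R$. If there is none, go to Step 4.

2.2 If $K'$ is a parity set for $\pi_s$, set $K=K'$ and go to Step 2.0.

2.3 Otherwise $K'$ violates exactly one condition $p\in\pi_s-R$. Give $p$ the label $K'$ and add $p$ to $R$. If $|R|<L$, go to Step 2.1. If $|R|=L$, go to Step 3.

**Step 3** (Dropping a Condition)

If $p_{s+1}\in R$, replace $K$ by the label of $p_{s+1}$. Apply Lemma 2.3 to $B$ and $K$ to obtain a solution $I_{s+1}$ for $\pi_{s+1}$. Increase $s$ by one and go to Step 1.

**Step 4** (Exact Solution)

Apply Theorem 3.2 with $\pi^*=\pi_s$. Return the resulting solution for $\pi$, and declare it maximum.

In the following theorem both the matroid and the system $\pi_0$ are arbitrary.

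**Theorem 6.1**

Every declaration of the algorithm is correct. If $I_0$ has gap $g$, and $\pi$ is obtained from $\pi_0$ by dropping $d$ pairs chosen uniformly at random, then a declaration is made with probability at least $1-2^ge^{-Ld/(2n)}$.

*Proof:*

Suppose that the search in Step 2.1 finds nothing. Apply Lemma 3.1 to the core with the system $R$. It shows that $K$ is maximum under the conditions $R$ alone. Thus Theorem 3.2 applies, and the declaration is correct.

Let $g_s$ be the gap of $I_s$ with respect to $\pi_s$. After Step 1 the deficiency of $K$ is at most $g_s$, and Step 2 does not increase it. By Lemma 2.3 we have $g_{s+1}\le g_s$, and $g_{s+1}\le g_s-1$ if $p_{s+1}\in R$.

The set $R$ is constructed without reference to $p_{s+1},\dots,p_d$. Given the history, $p_{s+1}$ is uniform among the at most $n$ pairs of $\pi_s$. When Step 3 is reached, it therefore belongs to $R$ with probability at least $L/n$.

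Put $Z_s=2^{g_s}$ if $I_s$ is constructed, and $Z_s=0$ otherwise. Then $\mathbb EZ_{s+1}\le(1-L/(2n))\,\mathbb EZ_s$. If no declaration is made, then $Z_d\ge1$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.1:*

Add to $\pi$ a set of $d=\lfloor t/2\rfloor$ random disjoint pairs of free elements. The resulting system $\pi_0$ is uniform among the systems of $n-\lceil t/2\rceil$ pairs. Given $\pi_0$, the added pairs form a uniformly random $d$-element subset of it.

Run the algorithm of Theorem 1.2 on $\pi_0$, with fresh random bits. It returns $I_0$ with $\mathbb E\,2^g\le7\sqrt{2/\varepsilon}$. Given $\pi_0$, this solution is independent of $\pi$. By Theorem 6.1, the probability of no declaration is at most
$$7\sqrt{2/\varepsilon}\;e^{-L(t-1)/(4n)}\le7\sqrt2\,e^{1/4}\,\varepsilon^{-1/2}e^{-\varepsilon L/4}<13\,\varepsilon^{-1/2}e^{-\varepsilon L/4}.$$
The running time is estimated in Section 8. ∎

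## 7. MIN-MAX DUALITY THEOREMS

For $R\subseteq\pi$, let $F$ range over the independent unions of pairs of $R$. Form $M_F$ by contracting $F$ and deleting the other elements of these pairs. By Lemma 2.1,
$$\nu(\pi)\le\max_F\big(|F|+\rho_{M_F}(\pi-R)\big).\tag{7.1}$$
The right side is given by at most $2^{|R|}$ barriers.

**Theorem 7.1**

In the setting of Theorem 1.1, with probability at least $1-13\varepsilon^{-1/2}e^{-\varepsilon L/4}$, equality holds in (7.1) for some $R$ of fewer than $L$ pairs.

*Proof:*

Suppose that the algorithm reaches Step 4. Let $R$ consist of the labelled pairs that belong to $\pi$, and let $U$ be as in Theorem 3.2. Parts (c) and (b) of its proof give
$$\nu(\pi)=\nu(\pi-U)=\max_F\big(|F|+\rho_{M_F}(\pi-U-R)\big).$$
Every barrier for $\pi-U-R$ is a barrier for $\pi-R$ with the same value. This gives the reverse of (7.1). ∎

For complete systems we can compare directly with the formula proposed in [1]. For $A\subseteq E$ put $\tilde A=\{e\in A:\bar e\notin A\}$. Let $r^*(A)$ be $r(A)+r(\tilde A)$ rounded down to an even integer. A *parity covering* is a family of sets $A_i$ that together meet every pair, and its *rank* is $\sum_ir^*(A_i)$.

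Let $\kappa(\pi)$ be the least rank of a parity covering. Lawler proved that $\nu\le\kappa$, and asserted equality. For a random complete system, the worst possible expected discrepancy has order $\log n$.

**Theorem 7.2**

Let $\pi$ be a uniformly random complete system. For every matroid on $2n$ elements,
$$\mathbb E[\kappa(\pi)-\nu(\pi)]\le\tfrac12\log_2n+2 .$$
For the graphic matroid of $K_{2,n}$,
$$\mathbb E[\kappa(\pi)-\nu(\pi)]\ge\tfrac14\ln n-2 .$$

*Proof:*

If $B$ is a barrier, the single set $A=E-\bar B$ is a parity covering, with $\tilde A=B$. Hence $\kappa\le\rho$. The upper bound follows from Theorem 1.2 and Jensen's inequality.

The edges of $K_{2,n}$ fall into $n$ *legs*, the two-edge paths between the two hubs. The rank of a set is the number of legs it meets, plus one if it contains a whole leg. Thus $r(A)\ge|A|/2$ always, and $r(A)\ge|A|/2+1$ when $|A|\ge2$.

If $A$ meets $\ell\ge1$ pairs, then $|A|+|\tilde A|=2\ell$. It follows that $r(A)+r(\tilde A)\ge\ell+1$, the case $|A|=1$ being immediate. So $r^*(A)\ge\ell$, and $\kappa\ge n$.

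With legs as nodes and pairs as arcs we obtain a 2-regular multigraph. Let $c$ be its number of odd cycles. A solution contains at most one whole leg, and has an even number of elements on each cycle. Hence $\nu\le n-c+2$.

The expected number of cycles of length $j\le n$ is
$$\frac1{2j}\prod_{i=0}^{j-1}\frac{2n-2i}{2n-2i-1}\ge\frac1{2j}.$$
Summing over odd $j$ gives $\mathbb E\,c\ge\frac14\ln n$. ∎

## 8. COMPLEXITY OF THE ALGORITHM

A matroid intersection computation, weighted or not, needs $O(n^3)$ independence tests [3], [17]. The starting solution uses one weighted intersection, with weights of $O(n)$ bits, and a bounded number of unweighted ones.

Steps 1 and 3 are performed at most $n$ times, each with a bounded number of intersections.

Each improvement in Step 2.2 lowers the deficiency, which begins at no more than $2n$ and never rises. Step 2.0 is therefore performed $O(n)$ times in all. Step 2.1 examines at most $2^{|R|}(2n+1)$ sets, so the labelling needs $O(2^Ln^2)$ tests altogether.

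Step 4 drops at most $n$ pairs and performs $O(2^L)$ intersections for each.

The total is $O(2^Ln^4)$ independence tests, with $2^Ln^{O(1)}$ other operations. If the fraction of free elements and the allowed failure probability are fixed, then $L$ is a constant and $O(n^4)$ tests suffice. This is the order claimed in [1].

Two questions remain open. We have not shown that a uniformly random *complete* system can be solved exactly in polynomial time; there we obtain only the logarithmic error of Theorem 1.2. Nor do we know whether the dependence on the gap can be removed from Theorem 6.1. If it can, every instance becomes tractable after a small random fraction of its conditions is dropped.
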